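# Non-universality of the Incremental Many-body Projected Ensemble with Shallow Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Many-body Projected Ensemble (MPE) approximates every distribution of pure states. Its practical variant, the Incremental MPE, replaces one large circuit by many short cycles, each ending in a measurement of the ancillas. We ask whether more cycles can compensate for shallower ones, and prove that they cannot. Suppose that the ancillas interact with $k$ of the $n\ge4$ data qubits in each cycle, and allow arbitrarily many cycles and arbitrary unitaries on the data. The worst-case Wasserstein infidelity is then $\Theta(2^{-k}-2^{-n})$ for any number of ancillas from $1$ to $2^n$. Thus one ancilla is universal if it reaches every qubit, while a single spectator qubit destroys universality. Unlimited ancillas restore it exactly when $k\ge n/2$. On a chain of qubits, worst-case error $\varepsilon$ requires depth $\Theta(\min\{n,\log(1/\varepsilon)\})$ per cycle, regardless of the total depth.

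## I. Introduction

Generative models for quantum data aim to reproduce a probability distribution over quantum states. Tran, Chinzei, Endo and Oshima [1] proved that the MPE can approximate any such distribution on $n$ qubits, using $O(2^n\log(1/\varepsilon))$ ancillas for error $\varepsilon$. Their experiments use a different model, the Incremental MPE. It repeatedly applies a short circuit to the data and a few fresh ancillas, measures the ancillas, and continues without feed-forward. The backward process of the quantum denoising diffusion model [2] has the same form.

The universality theorem of [1] does not cover this model. Neither does the later theorem for latent-conditioned circuits [3], in which one random variable controls the whole circuit. The experiments in [1] also perform poorly when the cycles are very shallow, even at fixed total depth. This raises the question of whether shallow cycles are only hard to train or cannot express some targets at all.

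Known results in quantum control suggest that repetition should suffice. Two-qubit gates generate every unitary. One ancilla with feedback implements every channel [4]. Even without feedback, unitaries and switchable amplitude damping on a single qubit bring any density matrix arbitrarily close to any other [5].

The known limitations concern more restricted dynamics. Mo, Zhang and Zhuang [6] show that Haar-random monitored circuits lose sensitivity to their input. Huang, Zhao and Li [7] prove Wasserstein lower bounds when a prescribed measurement stays on and the feedback Hamiltonian is bounded. Their mechanism, a competition between noise transverse to the target and a restoring drift, is the closest precedent for our Lemma IV.8. In our setting the designer chooses every measurement and may weaken it or switch it off.

In this study, we show that local measurements and arbitrary unitaries do not generate all ensembles, and we determine the order of the resulting error. The lower bounds hold for every number of cycles and every choice of parameters. The hard targets are uniform distributions on finitely many random states. They play a role similar to indecomposable probability laws [8] and indivisible channels [9]. The main work is to make this indecomposability quantitative, uniformly in the dimension and in the number of factors.

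## II. Learning Quantum Data Distribution with Incremental MPE

Let $D=2^n$. An *ensemble* is a probability measure on the pure states of $\mathbb C^D$. A *cycle* $T$ appends $n_f$ ancillas in $|0\rangle$, applies a unitary $V$, and measures the ancillas. Its Kraus operators $A_z=\langle z|V|0\rangle$ satisfy $\sum_zA_z^\dagger A_z=I$. It moves a unit vector $x$ to

$$x'=A_zx/\|A_zx\|\quad\text{with probability }\|A_zx\|^2 .$$

We write $T\mu$ for the law of $x'$ when $x\sim\mu$.

The Incremental MPE starts from a fixed ensemble $\mu_0$, such as Haar product states, and outputs $\mu_K=T_K\cdots T_1\mu_0$. The cycles may differ from one another and may depend on the target. They do not depend on earlier outcomes or on the sampled input state. Our results hold for every $\mu_0$.

## III. Preliminaries and Problem Formulation

### A. Distance between distributions

For nonzero vectors $x,y$, let $d(x,y)$ be the trace distance between the corresponding pure states. If $Q_y$ is the projector onto $y^\perp$, then

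$$d(x,y)=\frac{\|Q_yx\|}{\|x\|}\le\frac{\|x-y\|}{\|x\|}.\tag{1}$$

We use the fidelity-based training loss of [1],

$$\mathcal D(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\mathbb E_{(x,y)\sim\pi}\,d(x,y)^2,$$

where $\Pi(\mu,\nu)$ is the set of couplings. Its square root is the 2-Wasserstein metric. The 1-Wasserstein distance satisfies $\mathcal D\le W_1\le\sqrt{\mathcal D}$, so every lower bound below also holds for $W_1$.

We write $\tau(X)=\operatorname{Tr}X/D$. A Haar-random unit vector $v$ satisfies, for $0\le t\le 1$,

$$\Pr[d(v,y)\le t]=t^{2(D-1)},\qquad \mathbb E|\langle v,Xv\rangle|^2=\frac{|\operatorname{Tr}X|^2+\operatorname{Tr}X^\dagger X}{D(D+1)}.\tag{2}$$

The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

### B. Contact size of a cycle

**Definition III.1 (Contact Size).** Let $1\le k\le n$, $a=2^k$ and $m=D/a$. A cycle has *contact size $k$* if

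$$A_z=U(A'_z\otimes I_m)U'$$

for some $a\times a$ matrices $A'_z$ and unitaries $U,U'$ that do not depend on $z$.

In such a cycle the ancillas interact with at most $k$ qubits, and the remaining qubits are *spectators*. The unitaries $U,U'$ are arbitrary and may change between cycles. For example, any feedback-free circuit of global unitaries, single-qubit measurements and resets is a sequence of cycles of contact size $1$.

### C. Problem Formulation

Define the *error floor*

$$\Delta(n,k,n_f)=\sup_\nu\ \inf_{K,\,T_1,\dots,T_K}\mathcal D(T_K\cdots T_1\mu_0,\nu),$$

where every cycle has contact size $k$ and uses $n_f\ge1$ ancillas. The value $n_f=\infty$ allows any finite number of ancillas. The model is universal exactly when $\Delta=0$. Our objective is to determine $\Delta$.

## IV. Main Result: Error Floor Theorem

The argument has two parts.

1. **Constructing ensembles.** One ancilla can add states to an ensemble one at a time, provided that a fraction of about $2^{-k}$ of the Hilbert space is left empty.
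2. **Excluding a random target.** Only a weak cycle can end close to a random finite target. Close to that target, weak cycles move probability away from its support.

**Theorem IV.1 (Error Floor of the Incremental MPE).** *There is an absolute constant $c>0$ such that the following hold for all $n\ge4$.*

*(a) For all $k$ and $n_f$, we have $\Delta(n,k,n_f)\le2^{-k}-2^{-n}$.*

*(b) If $k<n/2$, then $\Delta(n,k,n_f)\ge c\,2^{-k}$, even for $n_f=\infty$.*

*(c) If $n/2\le k<n$ and $n_f<\infty$, then*
$$c\,2^{-k}\,2^{-510\,n_f/D}\le\Delta(n,k,n_f)\le2^{-n_f/(D-1)}.$$

*The lower bounds hold, with probability at least $0.9$, for the uniform distribution on $N$ independent Haar-random states. Here $N=\mathrm{poly}(D)$ in (b) and $N=\mathrm{poly}(D,2^{n_f})$ in (c).*

*Proof.* Lemma IV.2 proves (a), and Lemma IV.3 proves the upper bound in (c). Lemma IV.5 supplies the random target. Lemma IV.9 proves both lower bounds for that target. ∎

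In particular,

$$\Delta(n,k,n_f)=\Theta(2^{-k}-2^{-n})\qquad\text{for }1\le k\le n,\quad 1\le n_f\le2^n.$$

With a fixed number of ancillas the model is universal if and only if $k=n$. With unlimited ancillas it is universal if and only if $k\ge n/2$.

For $n/2\le k<n$, an error $\varepsilon\le(c2^{-k})^2$ needs $\Theta(D\log(1/\varepsilon))$ ancillas per cycle. This is the order used by the one-shot construction of [1], so at this accuracy repetition saves at most a constant factor in ancillas.

### A. Constructing Ensembles with Small Contact Size

We can reset the data to $|0\rangle^{\otimes n}$ with $n$ cycles, each applying the Kraus operators $|0\rangle\langle0|,|0\rangle\langle1|$ to one qubit. We may therefore start from any pure state. We describe a finite ensemble by nonzero, pairwise non-parallel vectors $w_j$ whose squared norms are the probabilities.

**Lemma IV.2 (One Ancilla).** *Cycles of contact size $k$ with one ancilla generate exactly every finite ensemble supported in a subspace $\mathcal S$ of dimension $D-m+1$. Consequently $\Delta\le(m-1)/D$.*

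*Proof.* We use induction on the number $N$ of states. The case $N=1$ is a reset followed by a unitary.

Let $N\ge2$ and $e=w_N/\|w_N\|$. Let $b$ be the normalized component of $w_1$ orthogonal to $e$. Identify $\mathbb C^D$ unitarily with $\mathbb C^a\otimes\mathbb C^m$ so that

$$b=|0\rangle|0\rangle,\qquad e=|1\rangle|0\rangle,\qquad\mathcal S^\perp=|0\rangle\otimes|0\rangle^\perp .$$

For $0<p<1$, take

$$A'_0=I-(1-\sqrt{1-p})\,|0\rangle\langle0|,\qquad A'_1=\sqrt p\,|1\rangle\langle0|.\tag{3}$$

On $\mathcal S$ these act as $A_0=I-(1-\sqrt{1-p})\,bb^\dagger$ and $A_1=\sqrt p\,eb^\dagger$. Since $\langle b,w_1\rangle\ne0$, we can choose $p$ so that

$$\frac p{1-p}\sum_{j<N}|\langle b,w_j\rangle|^2=\|w_N\|^2.$$

The $N-1$ vectors $A_0^{-1}w_j$, $j<N$, then lie in $\mathcal S$ and have total squared norm one. By induction this ensemble can be generated. Apply the cycle to it. Outcome $0$ produces $w_1,\dots,w_{N-1}$, and outcome $1$ produces $e$ with the remaining probability $\|w_N\|^2$.

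For a general target $\nu$, let $\mathcal S$ be spanned by the top $D-m+1$ eigenvectors of $\int xx^\dagger d\nu$. Moving each state to a nearest state in $\mathcal S$ costs the sum of the other eigenvalues, which is at most $(m-1)/D$. Finite ensembles in $\mathcal S$ approximate the result arbitrarily well. ∎

The next construction is an application of Hughston–Jozsa–Wootters steering [10].

**Lemma IV.3 (Contact with Half of the System).** *If $k\ge n/2$ and $n_f<\infty$, then $\Delta\le2^{-n_f/(D-1)}$.*

*Proof.* Let $r=2^{n_f}$, and consider an ensemble $\{w_j\}$ of at most $r$ states. Since $a\ge m$, the spectator marginal of $\sum_jw_j\otimes|j\rangle$ has a purification $x\in\mathbb C^a\otimes\mathbb C^m$. Two purifications are related by an isometry, here from $\mathbb C^a$ to $\mathbb C^a\otimes\mathbb C^r$. Thus one cycle generates the ensemble from $x$.

Now draw $r$ Haar-random states and move each state of $\nu$ to the nearest one. By (2), the expected cost is

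$$\int_0^1(1-u^{D-1})^r\,du\le\int_0^\infty e^{-ru^{D-1}}du\le r^{-1/(D-1)}.\qquad∎$$

### B. The Strength of a Cycle

Call a cycle *centered* if it meets two conditions. Its Kraus operators lie in an algebra $\mathcal A=W^\dagger(M_a\otimes I_m)W$ with $W$ unitary, and $u=I$ maximizes $\sum_z|\tau(u^\dagger A_z)|^2$ over unitaries $u\in\mathcal A$.

Every cycle of contact size $k$ is a centered cycle followed by a unitary. Unitary conjugation preserves centered cycles, so all these unitaries can be moved to the beginning of the circuit. **We therefore assume that all cycles are centered and that the initial ensemble is $U\mu_0$ for some unitary $U$.**

For a centered cycle, write

$$A_z=\alpha_zI+B_z,\qquad\tau(B_z)=0,\qquad G=\sum_zB_z^\dagger B_z .$$

Its *strength* is $s=\tau(G)=1-\sum_z|\alpha_z|^2$.

**Lemma IV.4 (Centered Cycles).** *We have $\|G\|\le as$ and $2\sum_z\bar\alpha_zB_z=sI-G$. For unit vectors $x,y$,*

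$$\mathbb E\,d(x',y)^2=d(x,y)^2-\operatorname{Re}\langle Q_yx,Gx\rangle+\sum_z\|Q_yB_zx\|^2.\tag{4}$$

*Moreover, $s\le2(1-P)$, where $P=\sum_{z,z'}|\tau(A_z^\dagger A_{z'})|^2$.*

*Proof.* The first bound holds because $G$ is a positive element of $\mathcal A\cong M_a$.

Differentiating the maximized function along $u=e^{itH}$ gives $\operatorname{Im}\tau(H\sum_z\bar\alpha_zA_z)=0$ for every Hermitian $H\in\mathcal A$. Hence $\sum_z\bar\alpha_zB_z$ is Hermitian. Expanding $\sum_zA_z^\dagger A_z=I$ now gives the second claim, and expanding $\sum_z\|Q_yA_zx\|^2$ gives (4).

The Gram matrix $\tau(A_z^\dagger A_{z'})$ has trace one, so its largest eigenvalue is at least $P$. Thus some $X=\sum_zc_zA_z$ with $\sum_z|c_z|^2=1$ has $\tau(X^\dagger X)\ge P$. This $X$ is a contraction. Write $X=u|X|$ with $u\in\mathcal A$ unitary. By centering and Cauchy–Schwarz,

$$\sqrt{1-s}\ge|\tau(u^\dagger X)|=\tau(|X|)\ge\tau(X^\dagger X)\ge P.$$

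Therefore $s\le1-P^2\le2(1-P)$. ∎

### C. A Random Target

For the rest of this section, let $k<n$ and $D\ge16$. Set $r=1$ if $k<n/2$, and $r=2^{n_f}$ otherwise. Define

$$N=(\Lambda rD)^{30},\qquad\gamma=\tfrac12N^{-1/(D-1)},\qquad\varrho=10^{-4}\gamma,\qquad\beta=c_*N^{-4/D}.$$

The small absolute constant $c_*$ is fixed in Appendix A.1. The large absolute integer $\Lambda$ is chosen last, and the constants $C$ do not depend on it.

Let $\nu$ be uniform on independent Haar-random unit vectors $v_1,\dots,v_N$, which we call *atoms*. Put $g(0)=0$ and

$$g(y)=\|y\|\min\{\varrho,\ \min_jd(y,v_j)\}.$$

By (1), $g$ is 1-Lipschitz on $\mathbb C^D$.

We also need to describe two outputs of a cycle that come from the same input. Let $Y\subset\mathbb C^D\oplus\mathbb C^D$ consist of

- the vectors $(y,0)$ with $\|y\|\le3$, and
- if $k<n/2$, the pairs of unit vectors that lie in $\mathbb C^a\otimes H$ for a common $a$-dimensional subspace $H\subset\mathbb C^m$.

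Let $R$ be a unitary on $\mathbb C^{2D}$. A pair of indices $j\ne l$ is an *$R$-collision* if some $(y,y')\in RY$ satisfies

$$\|y\|,\|y'\|\ge1,\qquad d(y,v_j)\le\beta,\qquad d(y',v_l)\le\beta .$$

**Lemma IV.5 (Properties of the Target).** *With probability at least $0.9$, all of the following hold.*

*(P1) Distinct atoms are at distance at least $\gamma$.*

*(P2) The moment $\int(vv^\dagger)^{\otimes2}d\nu$ is within $10/\sqrt N$ of its Haar value in Hilbert–Schmidt norm, and $\int vv^\dagger d\nu\le2I/D$.*

*(P3) Let $A$ be unitarily conjugate to a matrix $A'\otimes I_2$, and let $B$ be its traceless part. Then*
$$\int g(Av)^2d\nu(v)\ge\varrho^2\,\tau(B^\dagger B)/160 .$$

*(P4) For every $R$, some set of at most $400D$ indices meets every $R$-collision.*

*(P5) For every unitary $U$, we have $\mathcal D(U\mu_0,\nu)>\beta^2/10$.*

The proof is in Appendix A.1. We now fix a target with these properties. Property (P3) needs the spectator, since a rank-one operator can send every state to one atom, as in Lemma IV.2.

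If $\mathcal D(\mu,\nu)\le\delta$, then every centered cycle satisfies

$$\int\langle x,Gx\rangle\,d\mu\le(4+2a\delta)\,s.\tag{5}$$

To see this, couple $x$ optimally to an atom $v$ and write $x=\langle v,x\rangle v+Q_vx$. Then $\langle x,Gx\rangle\le2\langle v,Gv\rangle+2\|G\|\,d(x,v)^2$, and (P2) applies.

### D. Excluding the Target

The first estimate says that cycles of small total strength move an ensemble only slightly.

**Lemma IV.6 (Small Total Strength).** *Let $\varepsilon=\mathcal D(\mu_K,\nu)$, and suppose that $S=\sum_{i>t}s_i\le1/(20a)$. Then $\mathcal D(\mu_i,\nu)\le4\varepsilon+32S$ for $t\le i\le K$.*

*Proof.* Let $M$ be the largest of these losses, and let $(x_l)$ be the random trajectory. Fix $i\ge t$. Put $J_l=\mathbb E\,d(x_l,x_i)^2$ and $e_l=\mathbb E\langle x_{l-1},G_lx_{l-1}\rangle$. For $l>i$, equation (4) and the inequality $G_l^2\le as_lG_l$ give

$$J_l\le J_{l-1}+\sqrt{J_{l-1}\,as_l\,e_l}+e_l\le(1+as_l/2)J_{l-1}+\tfrac32e_l .$$

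By (5), $e_l\le(4+2aM)s_l$. Since $J_i=0$, it follows that

$$\mathcal D(\mu_i,\mu_K)\le J_K\le\tfrac32e^{aS/2}(4+2aM)S\le8S+4aSM .$$

The triangle inequality for $\sqrt{\mathcal D}$ gives $M\le2\varepsilon+16S+\tfrac25M$, which proves the claim. ∎

The second estimate bounds the strength of any cycle that ends near the target. It makes no assumption on the input ensemble.

**Lemma IV.7 (Strong Cycles).** *If a centered cycle satisfies $\mathcal D(T\mu,\nu)\le\delta$ for some $\mu$, then*

$$s\le24\delta/\beta^2+\eta,\qquad\eta=Cr^2D^2/\sqrt N .$$

*Proof.* Draw $x\sim\mu$, an outcome $z$ and the output $y$. Use an optimal coupling to attach to $y$ a label $j$, so that $j$ is uniform and $\mathbb E\,d(y,v_j)^2\le\delta$. Conditionally on $x$, draw an independent copy $(z',y',l)$.

1. **The two labels usually agree.** Outside an event of probability $2\delta/\beta^2$, both outputs are within $\beta$ of their atoms.

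   Suppose that $k<n/2$. In the tensor factorization of the cycle, $x$ has Schmidt rank at most $a$, so $x\in\mathbb C^a\otimes H$ for some $a$-dimensional $H$. Both outputs stay in this space. Unequal labels therefore form an $R$-collision for the single unitary $R=W^\dagger\oplus W^\dagger$.

   Suppose instead that $k\ge n/2$, so there are $r$ outcomes. Outside a further event of probability $2r/N$, both $\|A_zx\|^2$ and $\|A_{z'}x\|^2$ are at least $1/N$. There is then a power of two $\lambda\in[N^{-1/2},2N^{1/2}]$ such that both components of $(A_zx,\lambda A_{z'}x)/\|A_zx\|$ have norm in $[1,2]$. This vector lies in a subspace of dimension at most $D$ that depends only on $(z,z',\lambda)$. Unequal labels therefore form an $R$-collision for one of at most $r^2(\log_2N+2)$ fixed unitaries.

   Each label is uniform, so in both cases (P4) gives
   $$\Pr[j\ne l]\le2\delta/\beta^2+Cr^2D/\sqrt N .$$
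   Hence $\delta':=\mathbb E\,d(y',v_j)^2\le3\delta/\beta^2+Cr^2D/\sqrt N$.

2. **Agreement forces a weak cycle.** Let $\Phi(X)=\sum_zA_zXA_z^\dagger$. Given $x$, the output $y'$ is independent of $j$. Therefore
   $$(1-\delta')^2=\big(\mathbb E\langle x,\Phi^\dagger(v_jv_j^\dagger)x\rangle\big)^2\le\int\operatorname{Tr}\big[\Phi^\dagger(vv^\dagger)^2\big]d\nu(v).$$
   The integrand equals $\sum_{z,z'}|\langle v,A_zA_{z'}^\dagger v\rangle|^2$. By (2), its Haar average is $1-\frac D{D+1}(1-P)$.

   The integrand also equals $\operatorname{Tr}[(\Phi\otimes\Phi)(\mathrm{SWAP})\,(vv^\dagger)^{\otimes2}]$. The operator $(\Phi\otimes\Phi)(\mathrm{SWAP})$ has trace norm, and hence Hilbert–Schmidt norm, at most $D^2$. By (P2), the two averages differ by at most $10D^2/\sqrt N$. Thus $1-P\le4\delta'+20D^2/\sqrt N$.

The bound $s\le2(1-P)$ completes the proof. ∎

The third estimate uses a potential that measures distance from the atoms. Let $\varphi(0)=0$. Let $\varphi'$ equal $1$ on $[0,\varrho^2]$, decrease linearly to $0$ on $[\varrho^2,2\varrho^2]$, and vanish afterwards. Define

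$$f(x)=\varphi\big(\min_jd(x,v_j)^2\big),\qquad F(\mu)=\int f\,d\mu,\qquad\delta_0=10^{-10}\varrho^6/a .$$

Then $0\le F(\mu)\le\mathcal D(\mu,\nu)$.

**Lemma IV.8 (Cycles Near the Target).** *If $\mathcal D(\mu,\nu)\le\delta_0$, then every centered cycle satisfies*

$$F(T\mu)\ge F(\mu)+\varrho^2s/400 .$$

The proof is in Appendix A.2. Every error term there is proportional to $s$, so the bound can be summed over any number of arbitrarily weak cycles.

**Lemma IV.9 (Lower Bound).** *Every generated ensemble satisfies $\mathcal D(\mu_K,\nu)\ge c\,2^{-k}r^{-510/D}$.*

*Proof.* Since $D\ge16$, we have $\eta/\delta_0\le Cr^2D^3N^{-1/2+2/5}\le C\Lambda^{-3}$. Choose $\Lambda$ large enough that $\eta\le10^{-3}\delta_0$. Set

$$\theta=10^{-5}\beta^2\delta_0,\qquad\varepsilon=\mathcal D(\mu_K,\nu).$$

We show that $\varepsilon\ge\varrho^2\theta/400$. We may assume that $\varepsilon\le\theta$.

1. **Choose a final segment.** If all cycles together had strength at most $\theta$, Lemma IV.6 would give $\mathcal D(U\mu_0,\nu)\le36\theta$, contradicting (P5). So there is a largest $t$ such that $S:=\sum_{i\ge t}s_i>\theta$.

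2. **Bound its strength.** The cycles after $t$ have total strength at most $\theta$, so Lemma IV.6 gives $\mathcal D(\mu_t,\nu)\le36\theta$. Applying Lemma IV.7 to cycle $t$ gives
   $$S\le\theta+864\,\theta/\beta^2+\eta\le\delta_0/100 .$$

3. **Sum the potential.** By Lemma IV.6, $\mathcal D(\mu_i,\nu)\le4\theta+32S\le\delta_0$ for every $i\ge t-1$. Lemma IV.8 thus applies to each cycle of the segment, and
   $$\varepsilon\ge F(\mu_K)\ge\varrho^2S/400\ge\varrho^2\theta/400 .$$

Finally, $\varrho^2\theta=10^{-15}\varrho^8\beta^2/a\ge cN^{-17/D}/a$. We have $N^{-17/D}=(\Lambda D)^{-510/D}r^{-510/D}$, and the first factor is bounded below by an absolute constant. ∎

## V. Depth per Cycle in the Incremental MPE

Place the data qubits on a chain, followed by the ancillas. A layer of the Hardware Efficient Ansatz of [1] consists of single-qubit rotations followed by CZ gates on all neighboring pairs.

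**Theorem V.1 (Required Depth per Cycle).** *Let $n\ge4$ and $1\le n_f\le2^n$, and allow any number of cycles.*

*(a) For the Hardware Efficient Ansatz with $L\le2n-2$ layers per cycle, some target has loss at least $c\,2^{-L/2}$ for all parameters.*

*(b) Allow arbitrary two-qubit gates between neighbors. For $\varepsilon\ge0$ below an absolute constant, the least depth per cycle with error floor at most $\varepsilon$ is $\Theta(\min\{n,\log(1/\varepsilon)\})$.*

*Proof.* (a) Write layer $l$ as $\Gamma\,(Y_l\otimes R_l)$, where $Y_l$ acts on the data, $R_l$ acts on the ancillas, and $\Gamma$ is the CZ gate joining the two registers. Put $X_l=Y_l\cdots Y_1$ and $h=\lceil L/2\rceil$. Then

$$V=X_LX_h^\dagger\,(\Gamma_LR_L\cdots\Gamma_1R_1)\,X_h,\qquad\Gamma_l=X_hX_l^\dagger\,\Gamma\,X_lX_h^\dagger .$$

Conjugation by one layer extends the data support of such an operator by at most one qubit. For $l\le h$, the operator $\Gamma_l$ therefore involves at most the $1+h-l$ data qubits nearest the ancillas. For $l>h$, the CZ gates in $Y_l$ commute with $\Gamma$, so it involves at most $l-h$ of them. The cycle has contact size $h<n$, and Theorem IV.1 applies.

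(b) In a circuit of depth $L$, the gates outside the backward light cone of the ancillas act only on the data and can be moved to the end. The remaining gates touch at most $L$ data qubits. By Theorem IV.1, either $L\ge n$ or $c2^{-L}\le\varepsilon$.

For the converse, use Lemma IV.2 with $k=\min\{n,\lceil\log_2(1/\varepsilon)\rceil\}$. Its data unitaries can be spread over many cycles with idle ancillas. The measurement (3) is a $y$-rotation of the ancilla, controlled on $k$ qubits being zero, followed by a CNOT from the ancilla to its neighbor.

The controlled rotation consists of single-qubit gates, a $k$-fold controlled $R_x(\pi)$, and its inverse. A $k$-fold controlled $R_x(\pi)$ has an exact circuit of depth $O(k)$ on a line of $k+1$ qubits [11, Theorem 4]. ∎

With this ordering of the qubits, part (a) covers the six- and seven-qubit models of [1] with $L\le10$. These models remain non-universal for every number of cycles and every training method. The theorem does not assert that the particular datasets of [1] are hard targets.

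## VI. Conclusion

We have determined when the Incremental MPE is universal, and the order of its error when it is not. The answer depends on how many data qubits the ancillas reach between two measurements. With up to $2^n$ ancillas, contact with $k<n$ qubits leaves a worst-case loss of order $2^{-k}$. In particular, arbitrary unitaries and single-qubit measurements without feedback leave an error bounded below independently of $n$, although they can approximate every density matrix.

**Limitations and Future Work.** The constant $c$ produced by the proof is very small, so the theorem gives a scaling law and does not predict numerical losses. The lower bounds do not cover $n=2,3$. For $W_1$, the floor with $k<n$ and $n_f\le2^n$ is located only between $c2^{-k}$ and $2^{-k/2}$. The constructions may use exponentially many cycles, and the upper bound of Theorem V.1(b) uses freely chosen gates instead of the fixed CZ pattern. It remains open whether a hard target can be made of efficiently preparable states.

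## Appendix A

### 1. Proof of Lemma IV.5

We use two covering estimates, both for $0<t\le1$. A subset of the unit ball of a real $q$-dimensional normed space contains a $t$-net of size at most $(3/t)^q$. The $a$-dimensional subspaces of $\mathbb C^m$, compared by the operator norm distance between their projectors, have a $t$-net of size at most $(C/t)^{2a(m-a)}$ [12].

#### Step 1: Separation and Moments

By (2), property (P1) fails with probability at most $N^2\gamma^{2(D-1)}\le4^{-15}$.

The expected squared Hilbert–Schmidt error in (P2) is at most $1/N$. The first claim of (P2) thus fails with probability at most $0.01$. When it holds, the error in trace norm is at most $10D/\sqrt N\le1/D$, and a partial trace gives the second claim.

#### Step 2: Property (P3)

*Many atoms are displaced.* Let $B$ be traceless with $\tau(B^\dagger B)=1$, and put $Z=\|Q_vBv\|^2$ for Haar-random $v$. By (2), $\mathbb EZ=D/(D+1)$ and $\mathbb EZ^2\le\mathbb E\|Bv\|^4\le2$. The Paley–Zygmund inequality gives

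$$\Pr[Z\ge\tfrac14]\ge\tfrac12\big(\tfrac{16}{17}-\tfrac14\big)^2>\tfrac15 .$$

Apply Hoeffding's inequality on an operator-norm $\frac14$-net of these matrices. Except with probability $\exp(CD^2\log D-cN)$, every such $B$ satisfies

$$\|Q_{v_j}Bv_j\|\ge\tfrac14\quad\text{for at least }N/6\text{ indices }j.\tag{6}$$

*A spectator prevents concentration on a separated set.* Fix a $\gamma$-separated set of states. Also fix $A_0$ that is unitarily conjugate to some $A'\otimes I_2$ and has $\tau(A_0^\dagger A_0)=1$. We claim that for Haar-random $v$,

$$\Pr[A_0v\text{ is within }2\varrho\text{ of the set}]\le8\pi\varrho/\gamma<\tfrac1{100}.\tag{7}$$

The group $SU(2)$ of the spectator qubit commutes with $A_0$, so it preserves the law of $A_0v$. It therefore suffices to prove the bound for $uy$, where $y$ is a fixed unit vector and $u$ is Haar-random in this group.

Choose a traceless Hermitian unitary $\sigma$ on the spectator with $\langle y,\sigma y\rangle=0$, by taking its axis orthogonal to the spectator's Bloch vector. We may replace $u$ by $ue^{i\vartheta\sigma}$, with $\vartheta$ uniform on $\mathbb R/\pi\mathbb Z$. For fixed $u$, the states at parameters $\vartheta$ and $\vartheta'$ are at distance $|\sin(\vartheta-\vartheta')|$.

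Parameters whose states are within $2\varrho$ of different points of the set are at least $\gamma/2$ apart. Thus at most $2\pi/\gamma$ points are approached. Each accounts for a set of parameters of length at most $4\pi\varrho$. Dividing the total length by $\pi$ proves (7).

*Few atoms are sent close to other atoms.* Since $\|A_0\|\ge1$, equation (2) also gives $\Pr[\|A_0v\|<1/(10\sqrt D)]\le1/100$. Consider three kinds of exceptional index $j$:

- $\|A_0v_j\|<1/(10\sqrt D)$;
- the earlier atoms are $\gamma$-separated, and $A_0v_j$ is within $2\varrho$ of one of them;
- the later atoms are $\gamma$-separated, and $A_0v_j$ is within $2\varrho$ of one of them.

Expose the atoms in forward order for the first two kinds and in reverse order for the third. Each indicator has conditional mean at most $1/100$. By Azuma's inequality, each count exceeds $N/50$ with probability at most $e^{-cN}$.

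Take a union bound over an operator-norm net of the admissible $A_0$ with mesh $\varrho/(10\sqrt D)$. Its size is at most $\exp(CD^2\log N)$. For large $\Lambda$, the failure probabilities in this step total at most $0.01$.

Now assume (P1). Let $A\ne0$ be as in (P3), normalized so that $\tau(A^\dagger A)=1$, and let $A_0$ be its nearest net point. For a non-exceptional $j$, equation (1) gives $d(A_0v_j,Av_j)\le\varrho$. Hence $Av_j$ is farther than $\varrho$ from every atom other than $v_j$, and

$$g(Av_j)=\min\{\varrho\|Av_j\|,\ \|Q_{v_j}Bv_j\|\}\ge\varrho\,\|Q_{v_j}Bv_j\|.$$

Apply (6) after rescaling $B$. For at least $N/6-3N/50\ge N/10$ indices we obtain $g(Av_j)^2\ge\varrho^2\tau(B^\dagger B)/16$. This proves (P3).

#### Step 3: Property (P4)

We prove (P4) for $2N$ independent atoms, as Step 4 requires.

The set $Y$ has a Euclidean $\beta$-net $Y_0$ of size at most $(C/\beta)^{3D}$. Its first part has real dimension $2D$. For its second part, cover the subspaces $H$ and then the two vectors in $\mathbb C^a\otimes H$. The resulting exponent is $2a(m-a)+4a^2=2D+2a^2$. This is at most $3D$, because $k<n/2$ implies $2a\le m$.

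Take an operator-norm $\beta$-net of the unitaries on $\mathbb C^{2D}$, of size at most $(3/\beta)^{8D^2}$. If $R_0$ is the net point nearest to $R$, every point of $RY$ is within $4\beta$ of $R_0Y_0$. By (1), the two atoms of an $R$-collision are then within trace distance $5\beta$ of the two components of a point of $R_0Y_0$.

For fixed $R_0$ and $j\ne l$, this event has probability

$$q\le(C/\beta)^{3D}(5\beta)^{4D-4}\le C^D\beta^{D-4}.$$

Since $N^2\le\beta^{-D/2}$ and $D\ge16$, a small enough $c_*$ gives

$$(2N)^2q\le C^D\beta^{D/4}\le\beta^{D/8}.$$

The events for disjoint pairs of indices are independent. The probability that some $R$ has $200D$ disjoint collisions is therefore at most

$$(3/\beta)^{8D^2}\beta^{25D^2}\le10^{-4}.$$

Otherwise, a maximal family of disjoint $R$-collisions uses at most $400D$ indices, and these meet every $R$-collision.

#### Step 4: Property (P5)

Let $p$ be the probability that (P5) fails. Split $2N$ independent atoms into two targets $\nu$ and $\nu'$. If both fail (P5), the triangle inequality gives a unitary $U$ with $\mathcal D(U\nu,\nu')\le0.4\beta^2$.

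In an optimal coupling, $d(Uv_j,v'_l)\le\beta$ then has probability at least $0.6$. The vectors $(v_j,Uv_j)$ lie in one subspace of dimension $D$, so these pairs of atoms are $R$-collisions for a single $R$. Both labels are uniform. Thus (P4) for the $2N$ atoms would bound the same probability by $400D/N<0.6$, and so it must fail.

It follows that $p^2\le10^{-4}$. The failure probabilities in the four steps sum to less than $0.1$. ∎

### 2. Proof of Lemma IV.8

We show that for every unit vector $x$ and every atom $v$, with $u=d(x,v)^2$,

$$\mathbb Ef(x')-f(x)\ge\frac12\sum_zg(A_zv)^2-\frac{243\,as\,u}{\varrho^2}-\frac{22\sqrt u\,\|Gx\|}{\varrho}.\tag{8}$$

We then average this inequality over an optimal coupling.

#### Step 1: States with $\sqrt u>\varrho/3$

Let $w$ be an atom nearest to $x$. Put $\omega=d(x,w)^2$, $\omega'=d(x',w)^2$ and $h=d(x,x')$. We claim that

$$f(x')\ge f(x)+\varphi'(\omega)(\omega'-\omega)-25h^2 .$$

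There are three cases.

- If $h\ge\varrho$, the right side is negative. Indeed, $f(x)\le\frac32h^2$, and $\varphi'(\omega)\ne0$ implies $\omega'\le(\sqrt2\varrho+h)^2\le6h^2$.
- If $h<\varrho$ and $\sqrt\omega\ge3\varrho$, then $f(x')=f(x)$ and $\varphi'(\omega)=0$.
- If $h<\varrho$ and $\sqrt\omega<3\varrho$, then $w$ is also nearest to $x'$, by (P1). The claim follows because $\varphi'$ is $\varrho^{-2}$-Lipschitz and $|\omega'-\omega|\le7\varrho h$.

Equation (4) gives $\mathbb Eh^2\le as$ and $\mathbb E\omega'-\omega\ge-as$. Hence $\mathbb Ef(x')-f(x)\ge-26as$.

Also $g(A_zv)\le\|B_zv\|$, so $\sum_zg(A_zv)^2\le as$. Since $243u/\varrho^2\ge27$, inequality (8) follows.

#### Step 2: States with $\sqrt u\le\varrho/3$

Here $f(x)=u$. Choose the phase of $x$ so that $\|x-v\|^2\le2u$. Write $Q=Q_v$ and define

$$\ell_z=\|QA_zx\|^2-\|QB_zx\|^2=|\alpha_z|^2u+2\operatorname{Re}\langle\alpha_zQx,B_zx\rangle .$$

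By (4), $\sum_z\ell_z\ge u-\sqrt u\,\|Gx\|$. Dropping the index $z$, we claim that every outcome satisfies

$$\|Ax\|^2f(Ax)-\ell\ \ge\ \tfrac12g(Av)^2-2\|B(x-v)\|^2-21\frac{\sqrt u}\varrho\|Bx\|^2,\tag{9}$$

where the first term is zero if $Ax=0$. We use the bound $g(y)^2\ge\frac12g(y')^2-\|y-y'\|^2$, which holds because $g$ is nonnegative and 1-Lipschitz.

Suppose that $\|Bx\|<\varrho|\alpha|/3$. Then $\|Ax\|\ge\frac23|\alpha|$ and $\|QAx\|\le\frac23\varrho|\alpha|$, so $d(Ax,v)\le\varrho$. The left side of (9) therefore equals $\|QBx\|^2$, and

$$\|QBx\|^2\ge g(\alpha v+Bx)^2\ge\tfrac12g(Av)^2-\|B(x-v)\|^2 .$$

Suppose instead that $\|Bx\|\ge\varrho|\alpha|/3$. Since $\varphi(t)\ge\min\{t,\varrho^2\}$,

$$\|Ax\|^2f(Ax)\ge g(Ax)^2\ge\tfrac12g(Av)^2-4|\alpha|^2u-2\|B(x-v)\|^2 .$$

In this case

$$4|\alpha|^2u+\ell\le\Big(\frac{45u}{\varrho^2}+\frac{6\sqrt u}\varrho\Big)\|Bx\|^2\le21\frac{\sqrt u}\varrho\|Bx\|^2 .$$

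This proves (9). Sum it over $z$, using $\sum_z\|B_z(x-v)\|^2\le2asu$ and $\sum_z\|B_zx\|^2\le\|Gx\|$. The result implies (8).

#### Step 3: Averaging

Couple $x\sim\mu$ and $v\sim\nu$ so that $\mathbb Eu\le\delta_0$. Since $k<n$, property (P3) applies to every $A_z$. The first term of (8) thus has mean at least $\varrho^2s/320$.

By (5), $\mathbb E\|Gx\|^2\le6as^2$. Cauchy–Schwarz then gives $\mathbb E[\sqrt u\,\|Gx\|]\le s\sqrt{6a\delta_0}$. Substituting $a\delta_0=10^{-10}\varrho^6$, we obtain

$$F(T\mu)-F(\mu)\ge\varrho^2s\Big(\frac1{320}-243\cdot10^{-10}-22\sqrt6\cdot10^{-5}\Big)\ge\frac{\varrho^2s}{400}.\qquad∎$$
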